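# THE TOPOLOGY OF THE ADMISSIBLE SET OF PERIODIC OPTIMAL CONTROL PROBLEMS GOVERNED BY SEMILINEAR PARABOLIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shape of the set of time-periodic solutions $(y,u)$ of $y'+Ay+f(y)=mu$, where an unconstrained control acts on an open set. This set is contractible if $f$ is globally Lipschitz. In one space dimension, it deformation retracts onto the steady pairs if, for example, $f$ is a polynomial of degree at least two and the control region is an interval. In dimensions two and three, with $f(y)=y^3-y$, it inherits the topology of the slow loops of any prescribed finite complex, for a suitable domain, operator and control region. This yields an autonomous system for which *every* cost with a nonnegative state part of controlled growth and a strictly convex quadratic control part has exponentially many non-steady local minimizers, as the period grows. We also obtain linearly many for an Allen–Cahn equation on the disc, with the Laplacian and a small control region.

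## 1. INTRODUCTION

**Notation:** Let $\Omega\subset\mathbb R^N$, $N\le3$, be a bounded $C^2$ domain, and let $m$ be the indicator of a nonempty open set $\omega\subset\Omega$. Put $H=L^2(\Omega)$ and $V=H^1_0(\Omega)$. Let $A=-\operatorname{div}(a\nabla\cdot)$ with $D(A)=H^2(\Omega)\cap V$, where $a\in C^2(\bar\Omega)$ is a symmetric positive definite matrix field. For $T>0$, put $\mathbb T=\mathbb R/T\mathbb Z$, $Q=\mathbb T\times\Omega$ and
$$Y=H^1(\mathbb T;H)\cap L^2(\mathbb T;D(A))\hookrightarrow C(\mathbb T;V).$$

**Problem:** Liu and Wang [13] obtained second order optimality conditions for
$$(P)\qquad \inf\ J(y,u)=\int_Q[g(t,x,y)+h(u)]\,dx\,dt$$
over the pairs $(y,u)\in Y\times L^2(Q)$ with
$$\Phi(y,u):=y'+Ay+f(y)-mu=0.\tag{1.1}$$
In their work $f$ may depend on $t$, and $g$ does not depend on $x$. We use the following terms.

**(a₁)** $\mathcal P_T$ is the set of *admissible pairs*, that is, solutions of (1.1), with the topology of $Y\times L^2(Q)$. A *weak local minimizer* is a local minimizer of $J$ on $\mathcal P_T$. The time-independent admissible pairs are called *steady* and form the set $\mathcal S$.

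**(a₂)** By [13, Prop. 3.4], $\Phi'$ is everywhere onto. So $\mathcal P_T$ is a Hilbert manifold, and the critical cone of [13] is its tangent space.

**(a₃)** Let $K$ be a finite simplicial complex in a Euclidean space, or a circle. Put $\Lambda_TK=C(\mathbb T;K)$, and let $\Lambda_T^cK$ consist of the $c$-Lipschitz loops. We say that (1.1) *carries the loops of $K$* if there is $c>0$ such that, for every $T\ge1$, there are a set $\mathcal U_T\subset\mathcal P_T$ and continuous maps
$$\Lambda^c_TK\xrightarrow{\ \sigma\ }\mathcal U_T\xrightarrow{\ \pi\ }\Lambda_TK$$
with these properties:

- $\pi\circ\sigma$ is homotopic to the inclusion;
- $\mathcal U_T$ is invariant under time shifts, and $\pi$ commutes with them;
- $\mathcal U_T$ is open and closed in $\mathcal P_T$, and $\pi$ is continuous, even for the pseudometric $\sup_t\|y_1(t)-y_2(t)\|_H$.

Our question is: *what topology can $\mathcal P_T$ have, and can it force periodic local minimizers whatever the cost?*

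**Assumptions:** Throughout, we assume:

**(H1)** $f\in C^2(\mathbb R)$, and $f''$ has polynomial growth, at most linear if $N=3$.

**(H2)** $g\ge0$ is continuous on $[0,T]\times\bar\Omega\times\mathbb R$ and has polynomial growth in $y$, of degree at most six if $N=3$. The function $h$ is quadratic with $h''>0$.

Two notes are in order.

**(b₁)** By (H1), $y\mapsto f(y)$ is $C^1$ from $V$ to $H$, and its derivative is Lipschitz on bounded sets. Assumption (H2) covers all costs of [13].

**(b₂)** We call $f$ *dissipative* at an end $\pm\infty$ if $rf(r)\ge0$ near that end, and *focusing* there if $f(r)/r\to-\infty$. A polynomial of degree at least two has one of these properties at each end.

**Main results:**

*Lipschitz nonlinearities (Theorem 2.1).* If $f'$ is bounded, then $\mathcal P_T$ is contractible.

*Rigidity in one dimension (Theorem 2.2).* Let $N=1$. Suppose that $\omega$ is an interval and $f$ is dissipative or focusing at each end, or that $\omega$ is a finite union of intervals and $f$ is dissipative at both ends. Then $\mathcal P_T$ deformation retracts onto $\mathcal S$ for every $T$.

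*The disc (Theorem 4.1).* Let $A=-\Delta$ on the unit disc and $f(r)=r^3-\lambda r$, with $\lambda$ slightly above the second eigenvalue. If $\omega$ lies close enough to a boundary point, then (1.1) carries the loops of the circle.

*Universality in dimensions two and three (Theorem 5.1).* Let $N\in\{2,3\}$ and $f(r)=r^3-r$. For every finite complex $K$, there are $\Omega$, $A$ and $\omega$ for which (1.1) carries the loops of $K$.

*Local minimizers (Theorem 3.1 and Corollary 5.4).* For the system on the disc and large $T$, every cost satisfying (H2) has at least $c'T$ non-steady weak local minimizers, distinct up to time shifts. For a suitable system with $N=2$ or $3$ and $f(r)=r^3-r$, it has at least $e^{c'T}$ of them. The constant $c'>0$ does not depend on the cost.

We add three notes.

**(c₁)** If (1.1) carries the loops of $K$, constant loops show that $K$ is a homotopy retract of $\mathcal U_T$. By simplicial approximation, each homology class of the free loop space of $K$ lies in the image of $\pi_*$ once $T$ is large.

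**(c₂)** Suppose that $g$ is independent of $t$ and satisfies the hypotheses of [13]. The minimizers above then satisfy the second order necessary condition of [13]. None satisfies the sufficient condition, because that condition implies strict minimality, while time shifts preserve $J$.

**(c₃)** In Theorems 4.1 and 5.1 we do not determine the whole homotopy type of $\mathcal P_T$. Theorem 2.2 does not say that minimizers are steady when $N=1$. It says that every component of $\mathcal P_T$ contains a steady pair.

**Motivations:** In (1.1) the control need not determine the state, so the true domain of $J$ is the manifold $\mathcal P_T$. The theory of [13] describes it near one point. Its global shape governs which pairs a continuous descent method can reach. One might expect that shape to be simple: the state space is linear, the control is unconstrained, and the free equation is a gradient flow with no periodic orbits except equilibria. Indeed, $\mathcal P_T$ is homeomorphic to $Y$ when $\omega=\Omega$. To our knowledge, the question has not been raised for smaller $\omega$.

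**Strategy and novelty:** When $N=1$, the zero number provides global coordinates on the periodic solutions in each uncontrolled interval. In these coordinates we smooth the boundary values until they become constant.

When $N\ge2$, we combine two effects. Cubic absorption limits the influence of the control, so that periodic states cannot cross certain barriers. Linear controllability still lets the state travel slowly along any family of steady pairs. To prescribe that family, we encode $K$ in a planar network of Allen–Cahn cells and realize the network by a single scalar equation.

**Previous works:** The local theory of [13] has recently been carried over to elliptic equations with control constraints by Vexler [19]. Pighin [16] and Christof and Hafemeyer [4] obtained several minimizers for specially chosen targets. The classical test for the superiority of periodic operation [2] also depends on the cost.

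For finite-dimensional controllable systems, spaces of trajectories inherit the loop space topology of the state manifold [3, 12]. Here the state space has no topology to inherit. Coron and Trélat [7] showed that, in one dimension, steady states in the same component of $\mathcal S$ can be joined by a control. Proposition 3.2 uses a parametric form of their quasi-static idea. For barriers in the control of bistable equations under constraints, see [18].

We also borrow isolating neighborhoods [6], the Newton flow for submersions (see [17]), and the approximation of graphs by elliptic operators [5]. The quadratic encoding of cliques goes back to [15], and three-gate crossovers to [14]. Prescribed dynamics were realized in uncontrolled scalar parabolic equations in [9].

**Plan of the work:** Section 2 treats the rigid cases. Section 3 relates loops to local minimizers. Section 4 treats the disc, and Section 5 proves universality. The Appendix contains three auxiliary results.

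## 2. THE RIGID CASES

**Theorem 2.1.** *If $f'$ is bounded, then $\mathcal P_T$ is nonempty and contractible for every $T>0$.*

*Proof.* Lemma A.1 gives a bounded, locally Lipschitz family $R(\mathbf x)$ of right inverses of $\Phi'(\mathbf x)$, for $\mathbf x\in Y\times L^2(Q)$. Along the flow of $d\mathbf x/d\tau=-R(\mathbf x)\Phi(\mathbf x)$ we have $\Phi(\mathbf x(\tau))=e^{-\tau}\Phi(\mathbf x(0))$. The speed is thus at most $Ce^{-\tau}\|\Phi(\mathbf x(0))\|$. Hence the flow is global and converges as $\tau\to\infty$, locally uniformly in $\mathbf x(0)$. It is a deformation retraction of a Hilbert space onto $\mathcal P_T$. □

**Theorem 2.2.** *Let $N=1$ and $T>0$. Assume one of the following:*

*(i) $\omega$ is a finite union of intervals, and $f$ is dissipative at both ends;*

*(ii) $\omega$ is an interval, and $f$ is dissipative or focusing at each end.*

*Then $\mathcal S$ is a strong deformation retract of $\mathcal P_T$. In case (ii), every component of $\mathcal P_T$ is contractible. If moreover $f$ is focusing at both ends, then $\mathcal P_T$ is nonempty and contractible.*

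The last assertion covers the example $f(r)=-r^3-8\pi^3\cos r$ of [13], when $N=1$ and $\omega$ is an interval.

For $I=[x_0,x_1]$, put $X_I=H^1(\mathbb T;L^2(I))\cap L^2(\mathbb T;H^2(I))$. This space embeds compactly in $C(\mathbb T\times I)$. We need one consequence of Sturm's theory.

**Lemma 2.3.** *Let $0\ne w\in X_I$ solve $w_t-(aw_x)_x+qw=0$, with $q$ bounded and $w(\cdot,x_0)=0$. Suppose that $w(\cdot,x_1)$ vanishes either identically or nowhere. Then the continuous function $w_x(\cdot,x_0)$ has no zero.*

*Proof.* By [1, Thms. C and D], the number of zeros of $w(t,\cdot)$ is finite and nonincreasing. It drops whenever a multiple zero occurs, including at $x_0$. (If $w(\cdot,x_1)$ has no zero, transform the equation to $w_t=w_{xx}+\tilde qw$ and reflect oddly at $x_0$.) By periodicity, this number is constant. □

*Proof of Theorem 2.2.* We proceed in four steps.

**Step 1.** *We reduce to one interval.*

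Call the nondegenerate components $I=[x_0,x_1]$ of $\bar\Omega\setminus\omega$ *gaps*. A gap is *outer* if it meets $\partial\Omega$, and after a reflection we then take $x_0\in\partial\Omega$. Let $\mathcal M_I$ be the set of $y\in X_I$ that solve
$$y_t-(ay_x)_x+f(y)=0,\tag{2.1}$$
with $y(\cdot,x_0)=0$ if $I$ is outer.

The restriction $\mathcal R$ of $Y$ to the gaps has, on its range, a bounded linear right inverse $\mathcal E$ that acts only in $x$. Since $y$ determines $mu$, the map
$$(y,u)\mapsto(\mathcal Ry,\ y-\mathcal E\mathcal Ry,\ (1-m)u)$$
is a homeomorphism of $\mathcal P_T$ onto the product of $\prod_I\mathcal M_I$ with two Hilbert spaces. It identifies $\mathcal S$ with the time-independent elements. The Hilbert factors retract linearly onto time averages, so it suffices to treat each $\mathcal M_I$.

**Step 2.** *We construct global coordinates.*

Let $s(y)$ be the time average of $y_x(\cdot,x_0)$, and let $b(y)$ be $y(\cdot,x_1)$ minus its time average. Let $\dot H^{3/4}$ denote the functions of mean zero in $H^{3/4}(\mathbb T)$. Define
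$$\Theta(y)=\big(y_t-(ay_x)_x+f(y),\ y(\cdot,x_0),\ s(y),\ b(y)\big).$$
This is a $C^1$ map from $X_I$ to $L^2(\mathbb T\times I)\times H^{3/4}(\mathbb T)\times\mathbb R\times\dot H^{3/4}$.

If we drop $f$ and replace $s(y)$ by the average of $y(\cdot,x_1)$, we obtain the linear periodic Dirichlet problem, which is an isomorphism. Hence $\Theta'(y)$ is Fredholm of index zero.

An element of its kernel vanishes at $x_0$, is constant in time at $x_1$, and has $s=0$. By Lemma 2.3 it is zero. The same argument applies to the difference of two solutions of (2.1) with the same image. Therefore $y\mapsto(y(\cdot,x_0),s(y),b(y))$ is a homeomorphism from the solutions of (2.1) onto an open set $\mathcal O$.

**Step 3.** *Let $P_\tau=e^{\tau\partial_t^2}$ on $\dot H^{3/4}$, with $P_\infty=0$. Let $(\phi,s,b)\in\mathcal O$, with $\phi=0$ in case (ii). We prove that $(\phi,s,P_\tau b)\in\mathcal O$ for all $\tau\in[0,\infty]$.*

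Otherwise there is a first $\tau_*\in(0,\infty]$ at which this fails. For $\tau<\tau_*$, let $y_\tau$ be the corresponding solution, and put $\phi_\tau=y_\tau(\cdot,x_1)$. It suffices to bound $y_\tau$ in $X_I$ as $\tau\to\tau_*$, since a weak limit then has the coordinates $(\phi,s,P_{\tau_*}b)$.

The difference $y_\tau-y_0$ vanishes at $x_0$ and has $s=0$. By Lemma 2.3, $\phi_\tau-\phi_0$ has a zero. As $\|P_\tau b\|_\infty\le\|b\|_\infty$, the $\phi_\tau$ are uniformly bounded. They are also bounded in $H^{3/4}(\mathbb T)$, and in $H^1(\mathbb T)$ for $\tau$ near $\tau_*$.

If $f$ is dissipative at $+\infty$, testing (2.1) with $(y_\tau-C)_+$ for large $C$ bounds $y_\tau$ from above. The same holds at $-\infty$. In case (i), $f(y_\tau)$ is therefore bounded, and so is $y_\tau$ in $X_I$.

In case (ii), change $f$ outside the range of the $y_\tau$ so that it is focusing at both ends. Choose $F\ge1$ with $F'=-f$. Let $z_\theta$ solve
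$$(az')'=f(z),\qquad z(x_0)=0,\quad z'(x_0)=\theta.$$
The quantity $e=\frac12(az')^2+aF(z)$ satisfies $e'=a'F(z)$, so $|e'|\le Ce$. Hence $z_\theta$ exists on $I$, and $e\asymp1+\theta^2$ there.

Write $z=\varrho\sin\vartheta$ and $az'=\varrho\cos\vartheta$. As $|\theta|\to\infty$, we have $\varrho\to\infty$ uniformly. So, for any fixed $\Lambda$,
$$\vartheta'=a^{-1}\cos^2\vartheta-zf(z)/\varrho^2\ \ge\ a^{-1}\cos^2\vartheta+\Lambda\sin^2\vartheta-o(1).$$
Thus $\vartheta(x_1)-\vartheta(x_0)\to\infty$. Consequently $z_\theta'(x_1)=0$ for arbitrarily large $\theta$ of either sign, and $|z_\theta(x_1)|\to\infty$ along these values.

Pick two such values $\theta_-<s<\theta_+$ with $|z_{\theta_\pm}(x_1)|>\sup_\tau\|\phi_\tau\|_\infty$. By Lemma 2.3, $\partial_xy_\tau(\cdot,x_0)$ never equals $\theta_\pm$. Its mean is $s$, so
$$\theta_-<\partial_xy_\tau(\cdot,x_0)<\theta_+.\tag{2.2}$$

For $\tau>0$ the boundary values are smooth, so parabolic regularity justifies the next computations for $y=y_\tau$. Put
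$$E(x)=\int_{\mathbb T}\Big[\tfrac12(ay_x)^2+aF(y)\Big]dt .$$
Then $E'=\int_{\mathbb T}[ay_xy_t+a'F(y)]\,dt$. Gronwall's inequality for $\sqrt E$, together with (2.2), gives
$$\max_I\sqrt E\le C(1+\|y_t\|_{L^2}).$$
Multiplying (2.1) by $y_t$ gives, for $\tau$ near $\tau_*$,
$$\|y_t\|_{L^2}^2=\int_{\mathbb T}(ay_x)(t,x_1)\,\phi_\tau'(t)\,dt\le C\sqrt{E(x_1)} .$$
Hence $y_\tau$ is bounded in $H^1(\mathbb T\times I)$, and so in every $L^p$ with $p<\infty$. By (H1), $f(y_\tau)$ is bounded in $L^2$. So $y_\tau$ is bounded in $X_I$.

**Step 4.** *We finish the proof.*

Step 3 deforms $\mathcal M_I$ continuously into the solutions that are constant in time at $x_1$. It preserves the values at $x_0$ and fixes the steady solutions. If $I$ is not outer, we are in case (i), and we repeat the deformation with the endpoints exchanged. Both boundary values are then constant, and multiplying (2.1) by $y_t$ gives $y_t=0$.

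In case (ii) all gaps are outer. The steady solutions in a gap are parametrized by their slopes at $x_0$, which form an open subset of $\mathbb R$. If $f$ is focusing at both ends, Step 3 shows that this subset is $\mathbb R$. The remaining assertions follow. □

## 3. LOOPS AND LOCAL MINIMIZERS

Let $n_K(\ell)$ be the number of nontrivial free homotopy classes in $K$ that contain a loop of length at most $\ell$.

**Theorem 3.1.** *Let $f(r)=r^3-\lambda r$, and suppose that (1.1) carries the loops of $K$, with constant $c$. Then, for every $T\ge1$ and every cost satisfying (H2), problem $(P)$ has at least $n_K(cT)$ weak local minimizers. They lie in distinct components of $\mathcal P_T$, none of which contains a steady pair. No two are time shifts of each other.*

*Proof.* Each class counted by $n_K(cT)$ is open and closed in $\Lambda_TK$ and meets $\Lambda_T^cK$. So its preimage $\mathcal C$ under $\pi$ is nonempty and shift invariant. It is also open and closed for the convergence of states in $C(\mathbb T;H)$. It contains no steady pair, because $\pi$ maps steady pairs to constant loops. It remains to minimize $J$ over $\mathcal C$.

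Along a minimizing sequence, $u_j$ is bounded in $L^2(Q)$. Multiply (1.1) in turn by $y_j$, $y_j'$ and $Ay_j$, and use $f'\ge-\lambda$. This bounds $y_j$ in $Y$. A subsequence of $(y_j,u_j)$ converges weakly, with the states converging in $C(\mathbb T;H)$. The limit is admissible and belongs to $\mathcal C$. By Fatou's lemma and the convexity of $h$, it minimizes $J$ on the open set $\mathcal C$. □

The next criterion is used in both constructions.

**Proposition 3.2.** *Let $\Xi$ be a Lipschitz map from $H$ to a normed space. Let $\mathcal N$ be a closed subset of that space, and let $\mathfrak r:\mathcal N\to K$ be continuous. Assume:*

*(I) For every $T\ge1$, an admissible state with $\Xi(y(t))\in\mathcal N$ for all $t$ satisfies $\Xi(y(t))\in\operatorname{int}\mathcal N$ for all $t$.*

*(II) There are steady pairs $(y_\kappa,u_\kappa)\in D(A)\times H$, continuous in $\kappa\in K$, such that $\Xi(y_\kappa)\in\operatorname{int}\mathcal N$ and $\kappa\mapsto\mathfrak r(\Xi(y_\kappa))$ is homotopic to the identity.*

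*Then (1.1) carries the loops of $K$.*

*Proof.* Let $\mathcal U_T$ consist of the admissible pairs with $\Xi(y(t))\in\mathcal N$ for all $t$, and put $\pi(y,u)=\mathfrak r\circ\Xi\circ y$. By (I), the last two properties in (a₃) hold.

Fix a mollifier $\varrho$ supported in $(-1,1)$. For $\gamma\in\Lambda_T^cK$, put $\mathbf x_\gamma=\varrho*(y_{\gamma(\cdot)},u_{\gamma(\cdot)})$. Let $\varsigma$ be the modulus of continuity of the family in (II). Then $\mathbf x_\gamma(t)$ is within $\varsigma(c)$ of $(y_{\gamma(t)},u_{\gamma(t)})$ in $D(A)\times H$, and its time derivative is $O(\varsigma(c))$. Hence
$$\sup_t\|\Phi(\mathbf x_\gamma)(t)\|_H\le C\varsigma(c).$$

We now use the locally uniform norms of the Appendix. In these norms, $\Phi'$ is Lipschitz on bounded sets, uniformly in $T\ge1$. Since $D(A)\hookrightarrow L^\infty(\Omega)$, Lemma A.1 gives right inverses of $\Phi'(\mathbf x_\gamma)$ that are continuous in $\gamma$ and bounded uniformly in $\gamma$ and $T$.

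For small $c$, Lemma A.2 therefore gives admissible pairs $\sigma(\gamma)=(y^\gamma,u^\gamma)$, continuous in $\gamma$, with
$$\sup_t\|y^\gamma(t)-y_{\gamma(t)}\|_V\le C\varsigma(c).$$
If $c$ is small enough, compactness of $K$ shows that the segment from $\Xi(y^\gamma(t))$ to $\Xi(y_{\gamma(t)})$ lies in $\mathcal N$. So $\sigma(\gamma)\in\mathcal U_T$. These segments, followed by the homotopy in (II), deform $\pi\circ\sigma$ to the inclusion. □

## 4. THE ALLEN–CAHN EQUATION ON THE DISC

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^2$ be the unit disc, let $A=-\Delta$, and let $\lambda_2$ be its second eigenvalue. Let $f(r)=r^3-\lambda r$, with $\lambda-\lambda_2>0$ sufficiently small, and fix $x_0\in\partial\Omega$. There is $r_0>0$ such that (1.1) carries the loops of the circle whenever $\omega\subset B(x_0,r_0)$.*

Winding numbers and Theorem 3.1 then give at least $c'T$ non-steady weak local minimizers for large $T$.

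*Proof.* **Step 1.** *We verify (II).*

Let $\xi(y)=\int_\Omega y\,J_1(\sqrt{\lambda_2}|x|)e^{i\arg x}dx$, where $J_1$ is the Bessel function. Apply the Lyapunov–Schmidt reduction to $-\Delta y+f(y)=0$ at $(y,\lambda)=(0,\lambda_2)$. By $O(2)$ symmetry, the reduced equation has the form $\xi\,\varphi(|\xi|^2,\lambda)=0$ with $\varphi$ real. Here $\varphi(0,\lambda)=\lambda_2-\lambda$, and the cubic term gives $\partial_1\varphi(0,\lambda_2)>0$.

So, for $\lambda$ slightly above $\lambda_2$, there is a rotation orbit $Z$ of equilibria which $\xi/|\xi|$ maps homeomorphically onto the circle. It is isolated among the equilibria in $V$. It is also isolated in $H$, since the equilibria form a compact subset of $V$. All equilibria satisfy $|y|\le\sqrt\lambda$.

Let $\Xi:H\to H$ be truncation at the levels $\pm\sqrt\lambda$. Choose $d>0$ so small that
$$\mathcal N=\{y\in H:\operatorname{dist}(y,Z)\le d\}$$
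contains no other equilibrium and no zero of $\xi$. With $\mathfrak r=\xi/|\xi|$ and zero controls, (II) holds.

**Step 2.** *We show that the control loses its influence as $r_0\to0$.*

Suppose that (I) fails for regions $\omega_k\subset B(x_0,1/k)$. After time shifts, there are periodic admissible states $y_k$ with
$$\Xi(y_k(t))\in\mathcal N\ \text{ for all }t,\qquad\operatorname{dist}(\Xi(y_k(0)),Z)=d.$$
By Lemma A.3,
$$w_k:=\max_t(|y_k|-\sqrt\lambda)_+\le C/|x-x_0|\qquad\text{for }|x-x_0|\ge2/k.$$
By parabolic estimates, a subsequence of $y_k$ converges locally uniformly on $\mathbb R\times(\bar\Omega\setminus\{x_0\})$ to a solution $y$ of the free equation. We may also assume that $w_k\to w$ locally uniformly. The gradient estimates show that $w=0$ near each point of $\partial\Omega\setminus\{x_0\}$.

Away from $\omega_k$, the function $w_k$ is locally semiconvex. At a maximizing time we have $\partial_ty_k=0$, and $f(r)\ge(r-\sqrt\lambda)^3$ for $r\ge\sqrt\lambda$. This gives $\Delta w_k\ge w_k^3$ almost everywhere, hence in distributions. So $\Delta w\ge w^3$.

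We claim that $w=0$. This is the removability phenomenon of [11], and it has a short proof here. Extend $w$ by zero to the tangent half-plane containing $\Omega$. Use polar coordinates $(e^{-s},\vartheta)$ at $x_0$, with $0<\vartheta<\pi$, and put
$$v(s)=e^{-s}\int_0^\pi w\sin\vartheta\,d\vartheta .$$
Then $v$ is bounded and nonnegative, and it vanishes for $s<-\log2$. Jensen's inequality gives $v''+2v'\ge v^3/4$. Thus $v$ is nondecreasing. If $v\ne0$, then $v'+2v$ grows at least linearly, which contradicts boundedness. So $w=0$.

**Step 3.** *We verify (I).*

By Step 2, $|y|\le\sqrt\lambda$, and $\Xi(y_k(t))\to y(t)$ in $H$ for each $t$. A bounded solution is not affected by one exceptional boundary point, as comparison with $\eta e^{Ct}\log(3/|x-x_0|)$, $\eta\downarrow0$, shows. Hence $y$ is an entire orbit of the free Dirichlet problem, and it lies in $\mathcal N$.

This problem is a gradient flow. So both limit sets of $y$ lie in $Z$, on which the energy is constant. Therefore $y$ is an equilibrium in $Z$. This contradicts $\operatorname{dist}(y(0),Z)=d$. Proposition 3.2 completes the proof. □

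## 5. UNIVERSALITY

**Theorem 5.1.** *Let $N\in\{2,3\}$ and $f(r)=r^3-r$. For every finite simplicial complex $K$, there are a smooth bounded domain $\Omega\subset\mathbb R^N$, an operator $A$ as in Section 1 and an open set $\omega\Subset\Omega$ such that (1.1) carries the loops of $K$.*

After a barycentric subdivision, any set of pairwise adjacent vertices spans a simplex. Number the vertices $1,\dots,n$, and let $\mathcal A$ be the set of non-adjacent pairs. Then we may take
$$K=\Big\{\kappa\in[0,1]^n:\ \sum_i\kappa_i=1,\ \ \kappa_i\kappa_j=0\text{ for }\{i,j\}\in\mathcal A\Big\}.$$
For $p\in\mathbb R^n$, put $P(p)=\sum_{\{i,j\}\in\mathcal A}p_i^2p_j^2$. We first realize a quartic form on the kernel of a planar matrix.

**Lemma 5.2.** *There are $\gamma_0>0$, a finite set $\mathcal V\supset\{1,\dots,n\}$, masses $\mu_\alpha>0$ and linear forms $\ell_\alpha$ on $\mathbb R^n$ for $\alpha\in\mathcal V$, and a matrix $B$ with entries in $\{0,1\}$ and columns indexed by $\mathcal V$, such that:*

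*(i) $\ell_i(p)=p_i$ for $i\le n$, and $\sum_\alpha\mu_\alpha\ell_\alpha(p)^4=|p|^4+\gamma_0P(p)$;*

*(ii) $B$ is onto, and $\ker B=\{(\ell_\alpha(p))_\alpha:p\in\mathbb R^n\}$;*

*(iii) the bipartite graph of the nonzero entries of $B$ is planar.*

*Proof.* Let $\Gamma=\{-2,\dots,2\}^n\setminus\{0\}$. A quartic form vanishing on $\Gamma$ is zero. By duality, the forms $\langle z,p\rangle^4$, $z\in\Gamma$, span all quartic forms.

Let $z_1,\dots,z_n$ be independent, and let each take the value $0$ with probability $1/2$, each of $\pm1$ with probability $1/6$, and each of $\pm2$ with probability $1/12$. Then $\mathbb E\langle z,p\rangle^4=3|p|^4$. Hence every quartic form near $|p|^4$ is a combination of the $\langle z,p\rangle^4$ with strictly positive coefficients.

A *gate* is a relation stating that two or three distinct variables sum to zero. Each gate defines one new variable from earlier ones. Gates can negate, copy and add. So, from the inputs $p_1,\dots,p_n$, they produce a variable equal to $\langle z,p\rangle$ for each $z\in\Gamma$.

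Draw the variables and gates in general position in the plane. Join each variable to its gates by straight edges, oriented towards the gates. Where two edges carrying $\xi_1$ and $\xi_2$ cross, insert new variables $\zeta,\xi_1',\xi_2'$ and the gates
$$\xi_1+\xi_2+\zeta=0,\qquad\xi_1+\zeta+\xi_2'=0,\qquad\xi_2+\zeta+\xi_1'=0.$$
Continue the two edges from $\xi_1'$ and $\xi_2'$. These relations say exactly that $\xi_1'=\xi_1$, $\xi_2'=\xi_2$ and $\zeta=-\xi_1-\xi_2$. They can be drawn without crossings: place $\zeta$ at the centre, and each gate between its two other variables.

Let $B$ be the matrix of all gates. It satisfies (iii). It has $|\mathcal V|-n$ rows, and its kernel is parametrized by the inputs. This gives (ii).

Select one variable for each $z\in\Gamma$, and give all other variables a small mass. If $\gamma_0$ is also small, the first two paragraphs provide positive masses for the selected variables so that (i) holds. □

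Put
$$W(p)=\tfrac14(|p|^2-1)^2+\tfrac{\gamma_0}4P(p).$$
The points $\sqrt\kappa=(\sqrt{\kappa_i})_i$, $\kappa\in K$, are minimizers of $W$, with value zero. Fix a small regular value $\theta>0$ of $W$. Then $p\mapsto(p_i^2/|p|^2)_i$ maps $\{W\le\theta\}$ into a neighborhood that retracts onto $K$. This gives a continuous map
$$\mathfrak r_0:\{W\le\theta\}\to K,\qquad\mathfrak r_0(\sqrt\kappa)=\kappa.$$

Let $\mathcal I$ be the set of all variables and gates, and give each gate mass $1$. Let $M=\operatorname{diag}(\mu_\alpha)_{\alpha\in\mathcal I}$, and let $\Pi$ be the coordinate projection onto the inputs. Put
$$S=-\nu\begin{pmatrix}0&B^\top\\B&0\end{pmatrix},\qquad L=M+S-\varepsilon\Pi .$$
Fix $\nu>0$ so small that, for all small $\varepsilon>0$, the row sums $d_\alpha$ of $L$ are positive. Then
$$\langle L\xi,\xi\rangle=\nu\sum_{\text{edges }\{\alpha,\beta\}}(\xi_\alpha-\xi_\beta)^2+\sum_\alpha d_\alpha\xi_\alpha^2.\tag{5.1}$$
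We consider the forced network
$$M\xi'+L\xi+Mf(\xi)=R(t),\tag{5.2}$$
where $f$ acts on each component.

Let $\iota p\in\mathbb R^{\mathcal I}$ have the components $\ell_\alpha(p)$ at the variables and $0$ at the gates. By Lemma 5.2(ii), $\ker S=\iota\mathbb R^n$. Write each vector uniquely as
$$\xi=\sqrt\varepsilon\,(\iota p+\zeta),\qquad\iota^\top M\zeta=0.$$
Define
$$\mathcal N=\{\xi:\ W(p)\le\theta,\ |\zeta|\le1\},\qquad\mathfrak r(\xi)=\mathfrak r_0(p).$$

**Lemma 5.3.** *Given $C_1>0$, the following hold for small $\varepsilon$.*

*(i) If a periodic solution of (5.2) stays in $\mathcal N$ and $\sup_t\int_t^{t+1}|R|\le C_1\varepsilon^2$, then it stays in $\operatorname{int}\mathcal N$.*

*(ii) There are vectors $\xi^\kappa=\sqrt\varepsilon(\iota\sqrt\kappa+O(\varepsilon))$, continuous in $\kappa\in K$, with $L\xi^\kappa+Mf(\xi^\kappa)=O(\varepsilon^{5/2})$.*

*Proof.* Put $\mathcal G(\eta)=M\eta^3-\Pi\eta$, with the cube taken componentwise. For $\eta=\iota p+\zeta$, equation (5.2) reads
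$$M\eta'+S\eta=-\varepsilon\mathcal G(\eta)+\varepsilon^{-1/2}R.\tag{5.3}$$
By Lemma 5.2(i), $\iota^\top\mathcal G(\iota p)=\nabla W(p)$.

(i) The matrix $M^{-1}S$ is symmetric for the inner product defined by $M$, and it is invertible on the space of the $\zeta$. So the equation for $\zeta$ has an exponentially decaying Green function on $\mathbb R$. Its forcing has integral $O(\varepsilon)$ over unit intervals. Hence $\zeta=O(\varepsilon)$.

Apply $\iota^\top$ to (5.3), and put $D=\iota^\top M\iota>0$. We obtain
$$Dp'=-\varepsilon\nabla W(p)+R_1,\qquad\int_{t-1}^t|R_1|=O(\varepsilon^{3/2}).$$
Thus $p$ moves by $O(\varepsilon)$ in unit time, and
$$W(p(t))-W(p(t-1))=-\varepsilon\langle D^{-1}\nabla W(p(t)),\nabla W(p(t))\rangle+O(\varepsilon^{3/2}).$$
If $W(p(t))=\theta$, the left side is nonnegative. The right side is negative for small $\varepsilon$, because $\theta$ is a regular value. So $W(p(t))<\theta$ for all $t$.

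(ii) Since $\nabla W(\sqrt\kappa)=0$, the vector $\mathcal G(\iota\sqrt\kappa)$ is orthogonal to $\ker S$. Take $p=\sqrt\kappa$ and solve $S\zeta=-\varepsilon\mathcal G(\iota p)$. The residual is $\varepsilon^{3/2}[\mathcal G(\iota p+\zeta)-\mathcal G(\iota p)]=O(\varepsilon^{5/2})$. □

So a forcing of size $\delta:=\varepsilon^2$ is too weak to break the isolation of $\mathcal N$, but strong enough to make every $\xi^\kappa$ steady. We now build an equation whose control has exactly this strength.

*Proof of Theorem 5.1.* We first choose $\varepsilon$ small, and then a second parameter $k$ large. The constants in $O(\cdot)$ are independent of both. The symbol $o(1)$ denotes a quantity that tends to zero as $k\to\infty$ for fixed $\varepsilon$, uniformly in time, in the period and in the admissible pair.

**Step 1.** *We construct the system.*

Draw the graph of $B$ in $\mathbb R^2\subset\mathbb R^N$ with straight edges and no crossings, using Fáry's theorem. Denote its vertices by $x_\alpha$. After a dilation, the closed balls $D_\alpha$ of radius $4$ about the $x_\alpha$ are disjoint, and each meets only its own edges.

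Let $\Omega$ be a large ball from which a small closed ball has been removed next to each $D_\alpha$, away from the edges. Put $\Omega_0=\Omega\setminus\bigcup D_\alpha$. The *wires* are the parts of the edges in $\bar\Omega_0$, together with one short segment from each $D_\alpha$ to its hole. We may take them pairwise disjoint. Each wire joins two boundary spheres of $\Omega_0$, its *terminals*. The wires correspond to the terms of (5.1).

For a smooth function $a_0>0$ on $\bar\Omega$, let $\psi_\alpha\in V$ equal $1$ on $D_\alpha$ and $0$ on the other $D_\beta$, and solve $\operatorname{div}(a_0\nabla\psi_\alpha)=0$ in $\Omega_0$. Put $L^0_{\alpha\beta}=\int_{\Omega_0}a_0\nabla\psi_\alpha\cdot\nabla\psi_\beta$. Then
$$\langle L^0\xi,\xi\rangle=\min\Big\{\int_{\Omega_0}a_0|\nabla y|^2:\ y\in V,\ y=\xi_\alpha\text{ on each }D_\alpha\Big\}.$$
We claim that $a_0$ can be chosen so that
$$|L^0-L|\le\delta.\tag{5.4}$$

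For each wire $e$, take a smooth $a_e\ge0$ that is positive on $e$ and supported in a thin neighborhood of $e$. Choose these neighborhoods disjoint. Consider the infimum of $\int_{\Omega_0}a_e|\nabla y|^2$ over functions equal to $0$ and $1$ on the two terminals. It is positive, by the Cauchy–Schwarz inequality along segments parallel to $e$. Scale $a_e$ so that it equals the corresponding coefficient in (5.1).

Functions on the disjoint neighborhoods can be glued by cutoffs. Hence, for $a_0=\sum_ea_e+\tau$ and $\tau\downarrow0$, the minimum above decreases to (5.1). This proves (5.4).

Let $\omega_\alpha$ and $B_\alpha$ be the open balls of radii $1$ and $3$ about $x_\alpha$. Let $C_\alpha$ be the open shell between the radii $3$ and $4$, and put $\omega=\bigcup\omega_\alpha$. Choose the following functions on $\bar\Omega$:

- a smooth $a_*>0$, equal to $a_0$ on $\Omega_0$ and to $\delta$ on each $B_\alpha$;
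- a smooth $b\ge0$ with $\{b>0\}=\bigcup C_\alpha$, and $a_k:=a_*+kb$ for $k\ge1$;
- $\rho_\infty$, equal to $\delta$ on $B_\alpha$, to $\mu_\alpha/|C_\alpha|$ on $C_\alpha$ and to $0$ on $\Omega_0$;
- smooth, uniformly bounded $\rho_k>0$, equal to $\delta$ on each $B_\alpha$, with $\rho_k\to\rho_\infty$ almost everywhere.

We work with
$$\rho_k\big(y_t+f(y)\big)-\operatorname{div}(a_k\nabla y)=\rho_kmu,\qquad y|_{\partial\Omega}=0.\tag{5.5}$$
This is an equation of the form (1.1) in other coordinates. Indeed, by [8] there is a diffeomorphism $\phi$ of $\bar\Omega$, of any prescribed finite smoothness, whose Jacobian is a constant multiple of $\rho_k$. The function $y\circ\phi^{-1}$ then solves (1.1), with control region $\phi(\omega)$ and matrix field $(\rho_k^{-1}a_kD\phi D\phi^\top)\circ\phi^{-1}$. So it suffices to verify (I) and (II) for (5.5).

Fix a smooth cutoff $0\le\chi\le1$ that vanishes within distance $2$ of the points $x_\alpha$ and equals $1$ beyond distance $5/2$ from all of them. Define $\Xi:H\to\mathbb R^{\mathcal I}$ by
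$$\Xi_\alpha(y)=\mu_\alpha^{-1}\int_\Omega\rho_k\chi\psi_\alpha y\,dx .$$

**Step 2.** *We verify (I).*

Let $y$ be a periodic solution of (5.5). In $B_\alpha\setminus\omega_\alpha$ it solves $y_t-\Delta y+f(y)=0$. By Lemma A.3, $|y|\le4$ on the spheres $|x-x_\alpha|=2$. Testing with $(\pm y-4)_+$ outside these spheres gives $|y|\le4$ on $\operatorname{supp}\chi$.

Put $e(t)^2=\int_\Omega a_k\chi^2|\nabla y|^2$, and test (5.5) with $\chi^2y$. The term containing $\nabla\chi$ equals $-\frac\delta2\int y^2\Delta(\chi^2)$, which is bounded. Hence $\int_t^{t+1}e^2$ is bounded independently of $k$, $t$, $T$ and $u$.

Let $c_\alpha(t)$ be the mean of $y(t)$ over $C_\alpha$. Then
$$\|y-c_\alpha\|_{L^2(C_\alpha)}+\|y-c_\alpha\|_{L^2(\partial D_\alpha)}\le o(1)\,e(t).\tag{5.6}$$
To see this, take functions $z_k$ of mean zero with $\int_{C_\alpha}a_k|\nabla z_k|^2\le1$. They are bounded in $H^1(C_\alpha)$. Every weak limit is constant, hence zero. Compactness of the embedding and of the trace gives (5.6).

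Now put $\xi=\Xi(y(t))$ and test (5.5) with $\chi\psi_\alpha$:
$$\mu_\alpha\xi_\alpha'+\int_\Omega\rho_k\chi\psi_\alpha f(y)+\int_\Omega a_k\nabla y\cdot\nabla(\chi\psi_\alpha)=0.$$
Since $|y|\le4$ on $\operatorname{supp}\chi$ and $\rho_k\to\rho_\infty$ in $L^1$, we have $\xi_\alpha=c_\alpha+O(\delta)+o(1)$. By (5.6),
$$\int_\Omega\rho_k\chi\psi_\alpha f(y)=\mu_\alpha f(c_\alpha)+O(\delta)+o(1)(1+e).$$

In the gradient term, only $B_\alpha$ and $\Omega_0$ contribute. The part over $B_\alpha$ is $-\delta\int_{B_\alpha}y\Delta\chi=O(\delta)$. By Green's formula and (5.6), the part over $\Omega_0$ is
$$\sum_\beta\int_{\partial D_\beta}y\,a_0\,\partial_{\mathbf n}\psi_\alpha=(L^0c)_\alpha+o(1)\,e,$$
where $\mathbf n$ is the outer normal of $\Omega_0$.

Together with (5.4), these estimates show that $\xi$ solves (5.2) with $|R|\le O(\delta)+o(1)(1+e)$. So there is $C_1$, independent of $\varepsilon$, such that $\sup_t\int_t^{t+1}|R|\le C_1\varepsilon^2$ for large $k$. Lemma 5.3(i) gives (I).

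**Step 3.** *We construct steady pairs for $k=\infty$.*

Let $G_k:V^*\to V$ be the solution operator of the form $\int a_k\nabla y\cdot\nabla\varphi$. Let $V_\infty\subset V$ consist of the functions that are constant on each $C_\alpha$. Let $G_\infty:V^*\to V_\infty$ be the solution operator of $\int a_*\nabla y\cdot\nabla\varphi$ on $V_\infty$.

The $G_k$ are uniformly bounded. They converge strongly to $G_\infty$, since $k\int b|\nabla y|^2$ is a quadratic penalty for the constraint $y\in V_\infty$. As $L^{3/2}(\Omega)$ embeds compactly in $V^*$, they converge in norm as operators from $L^{3/2}(\Omega)$ to $V$.

For $k\le\infty$, define $\Psi_k:V\times H\to V$ by
$$\Psi_k(y,v)=y+G_k\big(\rho_kf(y)-\delta mv\big).$$
Since $\rho_k\to\rho_\infty$ in $L^6$, we have $\Psi_k\to\Psi_\infty$ in $C^1$, uniformly on bounded sets. For finite $k$, the zeros of $\Psi_k$ are the steady pairs of (5.5).

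By Lemma 5.3(ii) and (5.4),
$$R^\kappa:=L^0\xi^\kappa+Mf(\xi^\kappa)=O(\varepsilon^{5/2}).$$
Outside the balls $B_\alpha$, put $y^\infty_\kappa=\sum_\alpha\xi^\kappa_\alpha\psi_\alpha$. In $B_\alpha$, take the radial solution $z$ of $\Delta z=f(z)$ with the Cauchy data
$$z=\xi_\alpha^\kappa,\qquad|\partial B_\alpha|\,\partial_rz=-R^\kappa_\alpha/\delta\qquad\text{at }r=3.$$
These data are $O(\sqrt\varepsilon)$. So $z$ exists on $1/2\le r\le3$ and is $O(\sqrt\varepsilon)$ there.

Define $y^\infty_\kappa$ in $B_\alpha$ by cutting $z$ off smoothly between $r=1$ and $r=1/2$. Put $v_\kappa^\infty=-\Delta y^\infty_\kappa+f(y_\kappa^\infty)$ on $\omega$, and $v_\kappa^\infty=0$ elsewhere. If $\varphi\in V_\infty$ equals $\varphi_\alpha$ on $C_\alpha$, then
$$\int_\Omega\Big[a_*\nabla y^\infty_\kappa\cdot\nabla\varphi+\big(\rho_\infty f(y^\infty_\kappa)-\delta mv^\infty_\kappa\big)\varphi\Big]=\sum_\alpha\varphi_\alpha\Big(R_\alpha^\kappa+\delta\int_{\partial B_\alpha}\partial_rz\Big)=0.$$
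Thus $(y^\infty_\kappa,v^\infty_\kappa)$ is a continuous family of zeros of $\Psi_\infty$.

**Step 4.** *We verify (II).*

We first show that $\Psi_\infty'$ is onto at these zeros. Its range is closed, because its derivative in $y$ is a compact perturbation of the identity. Let $\ell\in V^*$ annihilate the range, and put $w=G_\infty\ell$. By the symmetry of $G_\infty$,
$$mw=0,\qquad\ell=-\rho_\infty f'(y^\infty_\kappa)w.$$
Test functions supported in $B_\alpha$ belong to $V_\infty$. They show that $-\Delta w+f'(y^\infty_\kappa)w=0$ in $B_\alpha$. Since $w=0$ on $\omega_\alpha$, unique continuation gives $w=0$ on $B_\alpha$. Its constant value on $C_\alpha$ is then zero as well. Hence $\rho_\infty w=0$, and $\ell=0$.

The right inverses $\Psi_\infty'^*(\Psi'_\infty\Psi_\infty'^*)^{-1}$ are therefore continuous and bounded on the compact set $K$. For large $k$, apply Lemma A.2 to $\Psi_k$ with these operators. We obtain steady pairs $(y_\kappa,u_\kappa)$ of (5.5), continuous in $\kappa$, with $\|y_\kappa-y_\kappa^\infty\|_V=o(1)$ uniformly in $\kappa$. By elliptic regularity, $y_\kappa$ is also continuous in $H^2(\Omega)$.

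Finally,
$$\Xi(y_\kappa)=\xi^\kappa+O(\delta)+o(1).$$
For large $k$, the coordinates of this vector satisfy $p=\sqrt\kappa+O(\varepsilon)$ and $\zeta=O(\varepsilon)$. So it lies in $\operatorname{int}\mathcal N$. The segment from $p$ to $\sqrt\kappa$ stays in $\{W<\theta\}$, and applying $\mathfrak r_0$ to it gives the homotopy required in (II). Proposition 3.2 completes the proof. □

**Corollary 5.4.** *For $N\in\{2,3\}$ and $f(r)=r^3-r$, there are $\Omega$, $A$, $\omega$ and $c',T_0>0$ with the following property. For every $T\ge T_0$, the set $\mathcal P_T$ has at least $e^{c'T}$ components without steady pairs. Every cost satisfying (H2) has at least $e^{c'T}$ non-steady weak local minimizers, distinct up to time shifts.*

*Proof.* Let $K$ be a figure eight whose two circles have length $\ell_0$. Positive words of length $j$ in the two generators are conjugate only if they are cyclic permutations of each other. Hence $n_K(j\ell_0)\ge2^j/j$. Apply Theorems 5.1 and 3.1. □

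## APPENDIX A.

Divide $\mathbb T$ into $\lceil T\rceil$ equal intervals $I_j$. The *locally uniform norms* on $Y\times L^2(Q)$ and $L^2(Q)$ are the maxima over $j$ of the corresponding norms on $I_j$. For fixed $T$ they are equivalent to the usual norms. For $T\ge1$ they control $\sup_t\|y(t)\|_V$, with a constant independent of $T$.

**Lemma A.1.** *Let $\kappa$ range over a metric space, and let $\|q_\kappa\|_{L^\infty(Q)}\le b$. Suppose that*
$$D_\kappa(z,v)=z'+Az+q_\kappa z-mv$$
*is continuous (or locally Lipschitz) in $\kappa$ as an operator from $Y\times L^2(Q)$ to $L^2(Q)$. Then $D_\kappa$ has right inverses with the same regularity in $\kappa$. In the locally uniform norms, they are bounded by a constant depending only on $\Omega$, $A$, $\omega$, $b$ and $\min(T,1)$.*

*Proof.* We use null controllability [10]. On an interval of length between $\min(T,1/2)$ and $1$, every $z_0\in H$ can be steered to zero with $\|v\|_{L^2}\le C\|z_0\|_H$, where $C$ has the stated dependence.

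Fix $\kappa$ and $F\in L^2(Q)$, and extend the data and the partition periodically to $\mathbb R$. For each $j\in\mathbb Z$, solve the equation on $I_j$ with source $F$, zero initial state and zero control. On $I_{j+1}$, steer the resulting state to zero, with no source, by the control of least norm. Extend this pair by zero, and sum over $j$.

The sum is periodic, is linear in $F$, and solves $D_\kappa(z,v)=F$. At most two terms are nonzero at any time. So it defines a right inverse $R^0_\kappa$ with the required bound.

For $\kappa$ near $\kappa_0$, the operator $R^0_{\kappa_0}(D_\kappa R^0_{\kappa_0})^{-1}$ is a right inverse of $D_\kappa$ with at most twice that bound. Right inverses form a convex set. So a locally Lipschitz partition of unity completes the proof. □

**Lemma A.2.** *Let $\Psi$ be a $C^1$ map between Banach spaces. Let points $\mathbf x_\kappa$ and linear operators $R_\kappa$ depend continuously on $\kappa$, with $\|R_\kappa\|\le C$. Suppose that $\|\Psi(\mathbf x_\kappa)\|\le\eta/(2C)$, and that $\|\Psi'(\mathbf x)R_\kappa-I\|\le1/2$ whenever $\|\mathbf x-\mathbf x_\kappa\|\le\eta$. Then $\Psi$ has zeros $\hat{\mathbf x}_\kappa$, continuous in $\kappa$, with $\|\hat{\mathbf x}_\kappa-\mathbf x_\kappa\|\le2C\|\Psi(\mathbf x_\kappa)\|$.*

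*Proof.* The map $\zeta\mapsto\zeta-\Psi(\mathbf x_\kappa+R_\kappa\zeta)$ is a $\frac12$-contraction of the closed ball of radius $\eta/C$. It depends continuously on $\kappa$, and so does its fixed point. That point has norm at most $2\|\Psi(\mathbf x_\kappa)\|$. □

The last lemma is the Keller–Osserman bound for periodic solutions.

**Lemma A.3.** *Let $\Omega$ be smooth and $\lambda>0$. Let $y\in Y$ solve $y_t-\Delta y+y^3-\lambda y=0$ in $\mathbb T\times(\Omega\cap B(\bar x,R))$, where $\bar x\in\Omega$. Then $|y(t,\bar x)|\le\sqrt\lambda+\sqrt8/R$ for all $t$.*

*Proof.* By local regularity, $y$ is smooth in this region, up to $\partial\Omega$. For $R'<R$, the function
$$\varphi(x)=\frac{\sqrt8\,R'}{R'^2-|x-\bar x|^2}$$
satisfies $\Delta\varphi\le\varphi^3$ in $B(\bar x,R')$ and blows up on its boundary. Suppose that $y-\sqrt\lambda-\varphi$ has a positive maximum. It is attained at an interior point, where $y_t=0$ and
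$$\Delta y\le\varphi^3<(y-\sqrt\lambda)^3\le y^3-\lambda y.$$
This contradicts the equation. Apply the same argument to $-y$, and let $R'\to R$. □
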